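# Rare SAT formulas can be recognized in linear time at every ratio above the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of telling a uniformly random satisfiable $K$-SAT formula from a uniformly random formula, with a small probability of error on either side. Efficient algorithms were known for sufficiently large clause-to-variable ratios. We prove that, for every $K\ge3$, linear time suffices as soon as the probability $P$ of satisfiability tends to zero. This condition is necessary for any algorithm with vanishing errors. At bounded ratios our algorithm only counts unused variables and isolated clauses, and both errors can be made $O(P^c)$ for a constant $c>0$. The same two counts recognize uniformly random satisfiable or nearly satisfiable instances of every constraint satisfaction problem of fixed arity and finite domain, at any fixed ratio, provided $\ln(1/P)\gg\sqrt N$, where $N$ is the number of variables. This includes nearly satisfiable XORSAT and answers a question of Altarelli, Monasson and Zamponi. The algorithm does not produce solutions, and it contradicts neither Feige's hypothesis nor the hardness of planted XORSAT.

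## I. Introduction

A random $K$-SAT formula with $N$ variables and $M=\alpha N$ clauses is satisfiable with high probability below a critical ratio $\alpha_c(K)$, and unsatisfiable above it. This was proved for large $K$ by Ding, Sly and Sun [1], and for every $K\ge3$ by Carenini [2]; see also [3]. Above $\alpha_c$ satisfiable formulas are rare, and one may ask whether an efficient algorithm can pick them out. Feige [4] conjectured that, at any constant ratio, no polynomial time algorithm rejects most 3-SAT formulas while accepting all the satisfiable ones.

Altarelli, Monasson and Zamponi [5] asked what happens if the algorithm only has to accept *most* satisfiable formulas. Using the replica and cavity methods, they argued that at large $\alpha$ these formulas resemble planted ones, which are solved by Warning Propagation [6]. Coja-Oghlan, Krivelevich and Vilenchik [7] proved that almost all satisfiable formulas can indeed be solved in polynomial time when $\alpha$ exceeds a sufficiently large constant. Logarithmic ratios had been treated in [8].

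Two questions remained. The first concerns the ratios between $\alpha_c$ and that large constant. Berthet [9] gave an efficient test for the planted distribution. He pointed out that the uniform distribution on satisfiable formulas is statistically the hardest alternative, and the test he gave for it is to decide satisfiability. The second question closes [5]. In XORSAT, message passing cannot tell typical formulas from the exceptional ones in which few clauses need be violated. Is there an algorithm that can?

We answer both questions, in the two-sided sense of [5], and without looking for a solution. If a rare formula is made longer by adding clauses that touch nothing else, it stays satisfiable. Adding ordinary clauses is much more likely to destroy it. Conditioning on satisfiability therefore favours formulas with many isolated clauses relative to their number of unused variables. We show that this effect exceeds the natural fluctuations of the two counts. If $P$ is the probability of the conditioning event and the ratio stays in a compact subset of $(0,\infty)$, this holds:

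- in every model, when $\ln(1/P)\gg\sqrt N$;
- in every model, when a linear number of violated clauses is allowed and $P\to0$;
- in $K$-SAT with $K\ge3$, for any allowed number of violated clauses, when $P\to0$.

In the last two cases, whenever some algorithm can make both errors vanish, a linear time algorithm can.

Three earlier ideas enter the proofs. The cavity calculation of [5] predicts that variable occurrences in satisfiable formulas are not exactly Poissonian, a correction which is small at large $\alpha$ and which suggested our test. Wilson [10] used fluctuations in the number of irrelevant clauses to show that the transition window has width $\Omega(\sqrt N)$; our Lemma 6 is a large deviation counterpart of his argument. Finally, the matching upper bound on the window was recently proved by OpenAI [11], improving on [2, 3]. We borrow from [11] the use of frozen variables to control the delay caused by omitting a clause. The estimates there are absolute, whereas we need them relative to $P$, which may be exponentially small. We obtain this by a different argument.

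## II. Definitions and results

A *model* consists of an integer $K\ge2$, a finite domain $D$, and a finite list of nonempty relations in $D^K$. A *clause* is a relation from the list applied to an ordered $K$-tuple of distinct variables. For $K$-SAT the list contains the $2^K$ relations that exclude one point of $\{0,1\}^K$. For $K$-XORSAT it contains the two parity relations. Graph colouring and NAE-SAT are other examples.

A *formula* $F$ is a sequence of $M=\alpha N$ clauses on $N$ variables. We assume $N\ge2K$ and $M\ge3$. The ground state energy $E_0(F)$ is the least number of clauses violated by an assignment. Given an integer $E\ge0$, we call $F$ *$E$-satisfiable* if $E_0(F)\le E$. We use two distributions:

- $\mathcal P_{unif}$, which is uniform on all formulas;
- $\mathcal P_{sat}$, which is uniform on the $E$-satisfiable formulas.

With $N$ and $E$ fixed, let $P_m$ be the probability that $m$ independent uniform clauses form an $E$-satisfiable formula. Put
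$$P=P_M,\qquad g=\ln(1/P).$$

The letters $b,c,C$ denote positive constants. They may depend on the model and on parameters declared fixed, but not on $N$, $M$ or $E$. We always have
$$g\le CM. \tag{1}$$
Indeed, take a tuple $(d_1,\dots,d_K)$ in one of the relations, split the variables into $K$ nearly equal groups, and give the value $d_i$ to group $i$. This assignment satisfies a uniform clause with probability bounded away from zero.

A recognition algorithm outputs RARE or TYPICAL. Its two errors are
$$\varepsilon_1=\mathcal P_{unif}[\text{RARE}],\qquad \varepsilon_2=\mathcal P_{sat}[\text{TYPICAL}].$$
Since $\varepsilon_1\ge P(1-\varepsilon_2)$, every algorithm, whatever its running time, has
$$\varepsilon_1+\varepsilon_2\ge P. \tag{2}$$

Let $I(F)$ be the number of variables that occur in no clause. Let $J(F)$ be the number of *isolated* clauses, those that share no variable with any other clause. Define
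$$q=(1-K/N)^{M-1},\qquad \bar I=Nq,\qquad \bar J=Mq^K,\qquad \mu=\min(\bar I,\bar J).$$
Since $1-K/N\ge e^{-2K/N}$,
$$\mu\ge \min(1,\alpha)\,e^{-2K^2\alpha}N. \tag{3}$$

**Algorithm $\mathcal A_t$** (for an integer $t\ge0$). *Output TYPICAL if $I(F)\ge\bar I-t$ and $J(F)\le\bar J+t$. Otherwise output RARE.*

The two counts take time $O(N+M)$, and $q$ takes $O(\log M)$ arithmetic operations. The algorithm never reads the relations or the negations. We write $\varepsilon_1(t)$ and $\varepsilon_2(t)$ for its errors.

**Theorem 1.** *Consider any model and any $E\ge0$, and let $h=\min(1,g/M)$. For every $t$,*
$$\varepsilon_1(t)\le 2\exp\Big(-\frac{t^2}{2(K+1)^2M}\Big). \tag{4}$$
*For every $t\le \mu h/(8K^2)$,*
$$\varepsilon_2(t)\le 4\exp\Big(-\frac{\mu h^2}{16K^2}\Big). \tag{5}$$
*In particular, if the model is fixed, $\alpha$ stays in a compact subset of $(0,\infty)$ and $\sqrt N\ll t\ll g$, then both errors tend to zero.*

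**Theorem 2.** *Fix a model and $A\ge1$, and let $1/A\le\alpha\le A$. Assume that either*

*(a) the model is $K$-SAT with $K\ge3$, and $E\ge0$ is arbitrary; or*

*(b) the model is arbitrary, and $E\ge N/A$.*

*There are constants $b,c,C$ such that $\varepsilon_2(t)\le CP^c$ for all $t\le b\sqrt{gN}$. For $t=\lfloor b\sqrt{gN}\rfloor$,*
$$P\le\varepsilon_1(t)+\varepsilon_2(t)\le CP^c .$$

By (2), no algorithm can do better, except in the values of the constants. For ordinary satisfiability we can remove the upper bound on $\alpha$, and we need no knowledge of $P$ or of $\alpha_c$.

**Corollary 3.** *Consider $K$-SAT with $K\ge3$ and $E=0$, and fix $\delta>0$. There is a deterministic linear time algorithm with $\varepsilon_1\le\delta$ and $\varepsilon_2\le CP^c$ for all $M\ge N$.*

Hypothesis $1_p$ of [5] denies that a polynomial time algorithm can reject most 3-SAT formulas and accept a fraction $p$ of the satisfiable ones. Corollary 3 gives such an algorithm for every $p<1$ and every $\alpha>\alpha_c(3)$. The proof also determines the order of $g$.

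**Corollary 4.** *Consider $K$-SAT with $K\ge3$ and $E=0$, and fix $A>\alpha_c(K)$. Let $M_*$ be the least $m$ with $P_m\le1/2$. For large $N$ and $M_*\le M\le AN$,*
$$c\Big(1+\frac{(M-M_*)^2}{N}\Big)\le \ln\frac1P\le C\Big(1+\frac{(M-M_*)^2}{N}\Big).$$

Thus recognition becomes possible, and easy, when $M-M_*\gg\sqrt N$. The large deviation rate studied in [5] vanishes quadratically at $\alpha_c$.

**Corollary 5.** *(i) Fix any model and $\alpha,\delta>0$, and let $0\le E\le\mathbb E_{unif}E_0-\delta N$. For a suitable $t=\lfloor bN\rfloor$, both errors of $\mathcal A_t$ are at most $Ce^{-cN}$.*

*(ii) Consider $K$-XORSAT, fix $0<\epsilon<1/2$, and let $E=\lfloor\epsilon M\rfloor$. With $t=\lfloor N^{2/3}\rfloor$, both errors tend to zero uniformly in the range*
$$\frac{\ln2}{(1/2-\epsilon)^2}\le\alpha\le\frac{\ln N}{8K^2}.$$

In Section V we show that the order $\ln N$ in (ii) cannot be exceeded unless planted noisy XORSAT is easy at those ratios.

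## III. Analysis of $\mathcal P_{sat}$

### A. From $\mathcal P_{unif}$ to $\mathcal P_{sat}$: inserting isolated clauses

We first bound the probability of the rare formulas that the algorithm misses.

**Lemma 6.** *For every integer $0\le t\le\mu/(2K+2)$,*
$$P_M\,\varepsilon_2(t)\le e^{4K^2t^2/\mu}\,P_{M+t}.$$

*Proof.* Let $F'$ consist of $M+t$ independent uniform clauses, and let $F$ consist of the first $M$. Let $\mathcal E$ be the event that $F$ is $E$-satisfiable, $\mathcal A_t$ declares $F$ typical, and the last $t$ clauses are isolated in $F'$.

The first two conditions have probability $P_M\varepsilon_2(t)$. Given such an $F$, the third holds if the new clauses use $Kt$ distinct variables, all unused in $F$. There are at least $\bar I-t$ unused variables, so
$$\Pr[\mathcal E]\ge P_M\varepsilon_2(t)\Big(\frac{\bar I-(K+1)t}{N}\Big)^{Kt}\ge P_M\varepsilon_2(t)\,q^{Kt}e^{-2K(K+1)t^2/\mu}.$$
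Here we used $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

On $\mathcal E$ the formula $F'$ is $E$-satisfiable, because the relations are nonempty. Also $J(F')=J(F)+t\le\bar J+2t$. Both properties are invariant under reordering the clauses. Given the multiset of clauses, the last $t$ are all isolated with probability at most $(J(F')/(M+t))^t$. Hence
$$\Pr[\mathcal E]\le P_{M+t}\Big(\frac{\bar J+2t}{M}\Big)^t\le P_{M+t}\,q^{Kt}e^{2t^2/\mu}.$$
Compare the two bounds, and use $2K(K+1)+2\le4K^2$. ∎

The exponent in Lemma 6 is quadratic in $t$. Exponential decay of $P_{M+t}$ therefore wins when $t$ is small enough.

**Lemma 7.** *Suppose that $0\le h\le1$ and $P_{M+t}\le2e^{-ht}P_M$ for all integers $0\le t\le N$. Then (5) holds with this $h$ for all $t\le\mu h/(8K^2)$.*

*Proof.* Let $t_0=\lfloor\mu h/(8K^2)\rfloor$, which is at most $N$ and at most $\mu/(2K+2)$. The error $\varepsilon_2(t)$ is nondecreasing in $t$. By Lemma 6,
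$$\varepsilon_2(t_0)\le2e^{4K^2t_0^2/\mu-ht_0}\le2e^{-ht_0/2}\le2e^{1/2}e^{-\mu h^2/(16K^2)}.\qquad ∎$$

*Proof of Theorem 1.* Let $\mathcal C$ be the set of all clauses. The Loomis–Whitney inequality [12] states that every $\mathcal S\subseteq\mathcal C^{m+1}$ satisfies $|\mathcal S|^m\le\prod_{i=1}^{m+1}|\mathcal S_i|$, where $\mathcal S_i$ is the projection that forgets coordinate $i$. Deleting a clause preserves $E$-satisfiability, so $P_{m+1}^{\,m}\le P_m^{\,m+1}$. Thus $P_m^{1/m}$ is nonincreasing, and
$$P_{M+t}\le e^{-tg/M}P_M .$$
Lemma 7 now gives (5).

For (4), note that under $\mathcal P_{unif}$
$$\mathbb E I=N(1-K/N)^M\ge\bar I-K,\qquad \mathbb EJ=M\prod_{i=0}^{K-1}\Big(1-\frac K{N-i}\Big)^{M-1}\le\bar J.$$
Adding a clause changes $I$ by an amount in $[-K,0]$ and $J$ by an amount in $[-K,1]$. Replacing a clause therefore changes each count by at most $K+1$. By the bounded differences inequality [13], a deviation $u$ from the mean in a given direction has probability at most $\exp(-2u^2/((K+1)^2M))$. For $t\ge2K$, take $u=t/2$. For $t<2K$, the right side of (4) exceeds one.

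For the last assertion, (1) and (3) give $\mu\ge cN$ and $h\ge cg/N$. ∎

### B. Interpretation in terms of the cavity method

This paragraph is heuristic and is not used in the proofs. The double counting of Lemma 6 with $t=1$ suggests that under $\mathcal P_{sat}$
$$\frac{J/M}{(I/N)^K}\approx\frac{P_M}{P_{M+1}},$$
while under $\mathcal P_{unif}$ the left side is close to one. The right side is the inverse of the probability that a rare formula survives one more clause. In the cavity calculation of [5] it appears as the factor $\alpha'/\alpha$ by which the ratio has to be renormalized. The algorithm in effect measures this factor, and the Loomis–Whitney inequality bounds it from below without any assumption on the space of solutions.

### C. Approaching the threshold

Theorem 1 uses the decay rate $g/M$. To reach the edge of the transition window we need the larger rate $c\sqrt{g/N}$.

**Lemma 8.** *Fix a model and $A\ge1$. Let $N$ be large and $M\le AN$. Assume that either (a) the model is $K$-SAT with $K\ge3$ and $g\ge\ln2$, or (b) $E\ge N/A$ and $g\ge2$. Then there is an integer $1\le T\le C\sqrt{N/g}$ such that $P_{M+T}\le P_M/2$.*

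Case (a) is proved in Appendix B, and case (b) in Section V.

*Proof of Theorem 2.* If $g<2$ or $N$ is bounded, then $P$ is bounded below by (1), and a large $C$ makes the upper bounds trivial. Otherwise apply Lemma 8, with $A+1$ in place of $A$, at every $m\in[M,M+N]$. Since $P_m$ is nonincreasing, there is one integer $1\le T\le C\sqrt{N/g}$ with $P_{m+T}\le P_m/2$ for all these $m$. Hence
$$P_{M+t}\le2\cdot2^{-t/T}P_M\qquad(0\le t\le N).$$
Lemma 7 applies with $h=(\ln2)/T\ge c\sqrt{g/N}$. As $\mu\ge cN$, it gives $\varepsilon_2(t)\le4e^{-cg}$ for $t\le b\sqrt{gN}$. At $t=\lfloor b\sqrt{gN}\rfloor$, the bound (4) gives $\varepsilon_1(t)\le Ce^{-cg}$. The lower bound is (2). ∎

*Proof of Corollary 4.* Start from $m_0=M_*$. As long as $m_n\le M$, let $m_{n+1}-m_n$ be the integer given by Lemma 8(a) at $m_n$. By induction,
$$P_{m_n}\le2^{-n-1},\qquad m_{n+1}-m_n\le C\sqrt{N/(n+1)}.$$
If $m_n\le M<m_{n+1}$, then $g\ge(n+1)\ln2$ and $M-M_*\le2C\sqrt{(n+1)N}$. This proves the lower bound.

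For the upper bound, apply Lemma 6 to formulas with $M_*-1$ clauses. Since $M_*/N\to\alpha_c$, we have $\mu\ge cN$ there. For $t\ge C\sqrt N$, (4) shows that such a formula is declared typical with probability at least $3/4$. It is satisfiable with probability greater than $1/2$. Therefore
$$P_{M_*-1+t}\ge\tfrac14e^{-Ct^2/N}\qquad(C\sqrt N\le t\le cN).$$
Smaller values of $t$ are covered by monotonicity, and larger ones by (1). ∎

## IV. Satisfiability and the occurrences of the negations

This section concerns $K$-SAT, where the negations carry additional information.

### A. Large ratios

At large $\alpha$ we use the imbalance of signs exploited in [5, 6, 9].

*Proof of Corollary 3.* Let $\ell_+(v)$ and $\ell_-(v)$ count the positive and negative occurrences of the variable $v$. For an assignment $X$, let $\Sigma_X$ be the number of true literals in $F$ minus the number of false ones. Then
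$$\Sigma:=\sum_v|\ell_+(v)-\ell_-(v)|=\max_X\Sigma_X .$$
Put $\beta=K/(2(2^K-1))$, and consider the test that outputs RARE when $\Sigma\ge\beta M$.

For fixed $X$, the quantity $\Sigma_X$ is a sum of $M$ independent terms in $[-K,K]$, with mean zero. Conditioned on $X$ being a solution, the terms remain independent and have mean $2\beta$. Hoeffding's inequality and a union bound over $X$ give
$$\varepsilon_1\le2^Ne^{-\beta^2M/(2K^2)},\qquad P\,\varepsilon_2\le2^N(1-2^{-K})^Me^{-\beta^2M/(2K^2)}.$$
Also $P\ge(1-2^{-K})^M\ge e^{-M}$. If $\alpha>A$, with $A$ large in terms of $K$ and $\delta$, both errors are therefore at most $e^{-\beta^2M/(4K^2)}\le\min(\delta,P^c)$.

For $1\le\alpha\le A$ use $\mathcal A_t$ with $t=\lceil\tau\sqrt N\rceil$, where the constant $\tau$ makes (4) at most $\delta$. If $t\le b\sqrt{gN}$, Theorem 2 gives $\varepsilon_2\le CP^c$. Otherwise $g$ is bounded, and the same inequality holds after increasing $C$. ∎

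### B. Formulas with a prescribed structure

For $K$-SAT, recognition does not depend on the presence of isolated clauses. It remains possible when an adversary chooses the variables of every clause, with bounded degrees.

**Proposition 9.** *Fix the variables of all clauses arbitrarily, so that each variable $v$ occurs $d_v\le d$ times. Let $\rho$ be the uniform distribution on the negations, and $\mathcal S$ the event of $E$-satisfiability. Write $\rho(\mathcal S)=e^{-g}$ and $h=\min(1,g/N)$. Let $W$ be the sum of $2^{d_v}$ over the variables that are never negated. For $0\le t\le hN/4$,*
$$\rho[W>N+t]\le e^{-2t^2/(4^dN)},\qquad \rho[W\le N+t\mid\mathcal S]\le e^{-h^2N/2^{d+4}}.$$

*Proof.* The sum $W$ has mean $N$ and independent terms in $[0,2^d]$, so the first bound is Hoeffding's inequality.

For the second we adapt a standard inequality for monotone events [14, Chap. 2]. Let $\gamma=2^{-d}h/8$, and let $+$ denote the sign pattern with no negation at a given variable. Write the law of the signs at $v$ as $\rho_v=(1-\gamma)\rho'_v+\gamma\mathbf 1_+$, and put $\rho'=\prod_v\rho'_v$. If $0\le f\le f(+)=1$, then
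$$\rho_v(f^{1-\gamma})\ge\rho_v(f)=(1-\gamma)\rho'_v(f)+\gamma\ge\rho'_v(f)^{1-\gamma}.$$
By homogeneity, the inequality between the outer terms holds for every $f\ge0$ that is maximal at $+$.

Removing all negations of a variable does not increase $E_0$. So the indicator of $\mathcal S$, and each of its partial averages, is maximal at $+$ in every remaining coordinate. Integrating one coordinate at a time gives $\rho(\mathcal S)\ge\rho'(\mathcal S)^{1-\gamma}$. Hence $\rho'(\mathcal S)\le e^{-\gamma hN}\rho(\mathcal S)$.

When $W\le N(1+h/4)$, the bound $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$ gives
$$\frac{\rho'}{\rho}=(1-\gamma)^{-N}\prod_{v\text{ never negated}}(1-\gamma2^{d_v})\ge e^{\gamma N-\gamma W(1+h/8)}\ge e^{-\gamma hN/2}.$$
Therefore $\rho[W\le N+t\mid\mathcal S]\le e^{-\gamma hN/2}$, as claimed. ∎

## V. Finite energy results

### A. Arbitrary models

We use the following consequence of the subadditivity of entropy, proved in Appendix A.

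**Lemma 10.** *Let $Y\ge0$ be a function of $L$ independent uniform clauses, not identically zero. For each $i$, let $Y^{(i)}\ge Y$ be a function that does not depend on clause $i$. Then*
$$\mathbb E[Y^2]\,\ln\frac1{\Pr[Y>0]}\le3\sum_{i=1}^L\mathbb E\big[(Y^{(i)}-Y)^2\big].$$

*Proof of Lemma 8(b).* Put
$$s=\big\lceil\sqrt{24(A+1)N/g}\,\big\rceil,\qquad T=\lceil8A(A+1)s\rceil,\qquad L=M+T.$$
By (1), $T\le C\sqrt{N/g}$, so $L\le(A+1)N$ for large $N$. Let $U$ be the ground state energy of a uniform formula with $L$ clauses. We claim that
$$\Pr[U\le E+s]\le2P_M. \tag{6}$$

Delete a uniformly chosen set of $T$ clauses. What remains is a uniform formula with $M$ clauses, and it is $E$-satisfiable if $U\le E$. Suppose that $E<U\le E+s$, and fix a ground state before the deletion. The number of deleted clauses that it violates is hypergeometric. Its mean is $TU/L\ge8s$, and its variance is at most its mean. By Chebyshev's inequality it is at least $s$ with probability at least $1/2$. In that case the remaining formula is $E$-satisfiable. This proves (6).

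Let $Y=\min(s,(E+s-U)_+)$, and let $Y^{(i)}$ be the same quantity with clause $i$ deleted. A deletion lowers the energy by zero or one, so
$$0\le Y^{(i)}-Y\le\mathbf 1[U\le E+s].$$
Moreover $Y=s$ with probability $P_L$, and $\Pr[Y>0]\le2P_M$. Lemma 10 and (6) give
$$s^2P_L\,(g-\ln2)\le6LP_M.$$
Since $g-\ln2\ge g/2$ and $s^2g\ge24L$, we obtain $P_L\le P_M/2$. ∎

*Proof of Corollary 5.* (i) Replacing a clause changes $E_0$ by at most one. The bounded differences inequality gives $g\ge2\delta^2N/\alpha$. Now apply Theorem 1 and (3).

(ii) A fixed assignment violates a Binomial$(M,1/2)$ number of clauses. Thus $P\le2^Ne^{-2(1/2-\epsilon)^2M}$, and $h\ge(1/2-\epsilon)^2$ in the stated range. By (3), $\mu\ge N^{3/4}$. So $t\le\mu h/(8K^2)$ for large $N$, and the right sides of (4) and (5) tend to zero. ∎

### B. Comparison of $\mathcal P_{sat}$ and $\mathcal P_{plant}$

For $K$-SAT or $K$-XORSAT, define $\mathcal P_{plant}$ as follows. Choose a uniform assignment $X$, then a uniform formula among those in which $X$ violates at most $E$ clauses. The tuples of variables have the same law as under $\mathcal P_{unif}$, so
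$$\mathcal P_{plant}[\mathcal A_t\text{ outputs RARE}]=\varepsilon_1(t).$$
Whenever $\mathcal A_t$ recognizes $\mathcal P_{sat}$, it therefore also separates $\mathcal P_{sat}$ from $\mathcal P_{plant}$. Almost all planted formulas are among those it misses.

For XORSAT, telling $\mathcal P_{plant}$ from $\mathcal P_{unif}$ is sparse learning parity with noise, with the noise uniform in a Hamming ball. For $K\ge3$ and $M$ nearly linear in $N$, problems of this type are commonly assumed to be hard [15]. At large logarithmic ratios our problem becomes this one, in analogy with [8].

**Proposition 11.** *Consider $K$-XORSAT, fix $0<\epsilon<1/2$, and let $E=\lfloor\epsilon M\rfloor$ and $\theta=2\sqrt{\epsilon(1-\epsilon)}$. If $\alpha\ge3\cdot4^K(1-\theta)^{-1}\ln N$, the total variation distance between $\mathcal P_{sat}$ and $\mathcal P_{plant}$ tends to zero.*

The proof is in Appendix C.

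## VI. Conclusions

For $K$-SAT with $K\ge3$, satisfiable formulas can be recognized in linear time, with small two-sided error, as soon as they are rare. At fixed ratio the same holds for low energy instances of any model, if the allowed energy is extensive or if $\ln(1/P)\gg\sqrt N$. In particular, the bias in the negations, whose absence in XORSAT was the obstacle noted in [5], is not needed for recognition.

These results are asymptotic. Isolated clauses make up a fraction of about $e^{-K^2\alpha}$ of the formula, so $\mathcal A_t$ needs very large $N$. It also gives no certificate, and it misses planted instances. It therefore leaves untouched Feige's Hypotheses 1 and 2, which allow no error on satisfiable or nearly satisfiable formulas.

Three questions remain open here. The first is the range $1\ll g\lesssim\sqrt N$ for general models at sublinear energy. The second is the gap between the constants in Corollary 5(ii) and Proposition 11. The third is the least ratio at which most satisfiable formulas can be solved, rather than only recognized.

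## Appendix A: The entropy inequality

We prove Lemma 10. For $Z\ge0$ write $\operatorname{Ent}(Z)=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$. Let $\operatorname{Ent}_i$ be the same functional with only clause $i$ averaged. We use two standard facts [13, Chap. 4]:
$$\operatorname{Ent}(Z)\le\sum_i\mathbb E\operatorname{Ent}_i(Z),\qquad \operatorname{Ent}(Z)=\inf_{u>0}\mathbb E\big[Z\ln(Z/u)-Z+u\big].$$
Take $Z=Y^2$, and use $u=(Y^{(i)})^2$ in $\operatorname{Ent}_i$. If $Y^{(i)}=0$, then $Y=0$ for every value of clause $i$, and the term vanishes. Otherwise put $x=Y/Y^{(i)}\in[0,1]$. From $\ln x\le x-1$ we get
$$2x^2\ln x-x^2+1\le(1-x)^2(1+2x)\le3(1-x)^2 .$$
Hence $\operatorname{Ent}(Y^2)\le3\sum_i\mathbb E(Y^{(i)}-Y)^2$. Finally, Jensen's inequality for $z\ln z$, conditioned on $Y>0$, gives $\operatorname{Ent}(Y^2)\ge\mathbb E[Y^2]\ln(1/\Pr[Y>0])$. ∎

## Appendix B: Decay of the probability of satisfiability in $K$-SAT

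We prove Lemma 8(a) by applying Lemma 10 to the time for which a formula survives beyond $M$ clauses. A clause can shorten this time by much only if all its literals are frozen early. A variable can be frozen early only because of its own clauses, each of which has at least two further literals. Together these facts give a contracting recursion.

### 1. Notation

Let $1\le T\le N$ and $L=M+T$. Set
$$\Lambda=e^{4K(A+1)},\qquad\eta=\frac1{24\Lambda^2},\qquad r=\lceil\log_2N\rceil,\qquad p_j=\frac{2K(j+1)}N\quad(0\le j\le r).$$
Take $N$ so large that $p_r\le1/2$ and $\eta N\ge2K$.

We consider sequences $G$ of $L$ *slots*, each of which is blank or holds a clause from the set $\mathcal C$ of all clauses. Under the law $Q_j$ the slots are independent. Each is blank with probability $p_j$, and otherwise holds a uniform clause. We also write $Q_j[\cdot]$ for expectation.

At *level $j$* we allow only the assignments with $x_1=\dots=x_j=\text{FALSE}$. Let $e_j(G,m)$ be the least number of clauses in the first $m$ slots that an allowed assignment violates. A time $m\in\{M+1,\dots,L\}$ is *alive* if $e_j(G,m)\le E$. A literal is *blocked* at such a time if $e_j(G,m)=E$ and the literal is false in every allowed assignment attaining this minimum. Define:

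- $Y_j(G)$, the number of alive times;
- $B_j(y)$, the number of times at which the literal $y$ is blocked;
- $R_j(G)$, the number of times at which more than $\eta N$ literals are blocked.

Summing over all $2N$ literals, put
$$V_j=\frac1{2N}\sum_yB_j(y)^2,\qquad\Psi_j=R_j^2+\eta V_j,\qquad\psi_j=Q_j[\Psi_j].$$

Suppose that $y$ is blocked at $m$ and that $m'>m$ is alive. Every minimizer at $m'$ is then a minimizer at $m$, so $y$ is blocked at $m'$. Thus $y$ is blocked exactly at the last $B_j(y)$ alive times.

### 2. The effect of one clause

Write a clause into a blank slot of $G$. If an alive time is lost, then the minimum at that time was $E$ and every minimizer violates the clause. So all its literals were blocked. The decrease $\Delta$ of $Y_j$ is therefore at most the least value of $B_j$ on the literals of the clause.

Suppose that the clause is uniform, or uniform among the clauses containing a given variable $x$. We claim that in both cases
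$$\mathbb E[\Delta^2]\le\Psi_j(G). \tag{B1}$$

Let $y,y'$ be its first two literals, skipping the literal on $x$ in the second case. This is where $K\ge3$ is used. Each value of $y$ has probability at most $1/(2(N-1))$. Given $y$, each value of $y'$ has probability at most $1/(2(N-2))$.

At most $\eta N$ literals have $B_j>R_j$, since all such literals are blocked at each of the last $R_j+1$ alive times. Also
$$\Delta^2\le R_j^2+B_j(y)^2\,\mathbf 1[B_j(y')>R_j].$$
Hence
$$\mathbb E[\Delta^2]\le R_j^2+\frac{N}{N-1}\cdot\frac{\eta N}{2(N-2)}\,V_j\le\Psi_j(G),$$
because $N\ge6$. This proves (B1).

### 3. Two bounds proportional to $P_M$

Let $u_j=Q_j[e_j(G,M)\le E]$. A fixed ground state satisfies a new clause with probability $1-2^{-K}$, so $P_{m-1}\le2P_m$. Dropping the restriction on assignments and averaging over the blanks among the first $M$ slots gives
$$u_j\le(1+p_j)^MP_M\le\Lambda^{j+1}P_M. \tag{B2}$$

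Next, let $\sigma$ be the first time at which more than $\eta N$ literals are blocked. This is a stopping time for the sequence of slots, and it exists only if $e_j(G,M)\le E$. The literals blocked at $\sigma$ lie on distinct variables. Each later slot independently holds a clause made only of these literals with probability at least
$$(1-p_j)\Big(\frac{\eta N-K}{2N}\Big)^K\ge\kappa:=\tfrac12(\eta/4)^K .$$
No time is alive from such a slot onwards. So, given the slots up to $\sigma$, the variable $R_j$ is dominated by a geometric variable with parameter $\kappa$. Therefore
$$Q_j[R_j^2]\le2\kappa^{-2}u_j. \tag{B3}$$

### 4. The recursion

We show that, for $j<r$,
$$Q_j[V_j]\le\frac{jT^2}N\,u_j+\Lambda\psi_{j+1}. \tag{B4}$$

The literals on $x_1,\dots,x_j$ contribute at most the first term, because $B_j\le T\,\mathbf 1[e_j(G,M)\le E]$. By symmetry, $B_j(y)$ has the same law for all the other literals $y$. Let $x=x_{j+1}$. A time at which $\bar x$ is blocked at level $j$ is alive at level $j$ but not at level $j+1$. Thus $B_j(\bar x)\le Y_j-Y_{j+1}$, and it suffices to prove
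$$Q_j[(Y_j-Y_{j+1})^2]\le\Lambda\psi_{j+1}. \tag{B5}$$

Let $d$ be the number of slots of $G$ whose clause contains the variable $x$. For $0\le s\le d$, obtain $G^s$ by blanking the last $s$ of these slots. Since $x$ does not occur in $G^d$,
$$Y_j(G)\le Y_j(G^d)=Y_{j+1}(G^d).$$
Put $\Delta_s=Y_{j+1}(G^s)-Y_{j+1}(G^{s-1})$. By the Cauchy–Schwarz inequality,
$$\big(Y_j(G)-Y_{j+1}(G)\big)^2\le\Big(\sum_{s=1}^d\Delta_s\Big)^2\le\sum_{s=1}^d2^s\Delta_s^2 .$$

Multiply by $Q_j(G)$, sum over $G$, and group the terms according to $G'=G^s$. The pair $(G,s)$ is determined by $G'$, by a set $S$ of $s$ blank slots of $G'$, and by one clause containing $x$ for each slot of $S$. We have
$$Q_j(G)\le Q_j(G')\,(p_j|\mathcal C|)^{-s}.$$
There are $K|\mathcal C|/N$ clauses containing $x$. The quantity $\Delta_s$ is the decrease of $Y_{j+1}$ caused by filling the first slot of $S$ in $G'$. By (B1), the terms with given $G'$ and $S$ sum to at most
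$$Q_j(G')\Big(\frac{2K}{Np_j}\Big)^{|S|}\Psi_{j+1}(G').$$

Suppose that $G'$ has $n$ blanks, and sum over all subsets $S$ of them. Since $p_j+2K/N=p_{j+1}$, the total coefficient of $\Psi_{j+1}(G')$ is at most
$$Q_j(G')\Big(\frac{p_{j+1}}{p_j}\Big)^n=Q_{j+1}(G')\Big(\frac{1-p_j}{1-p_{j+1}}\Big)^{L-n}\le Q_{j+1}(G')\Big(1+\frac{4K}N\Big)^L\le\Lambda\,Q_{j+1}(G').$$
This proves (B5), and hence (B4).

Combining (B2), (B3) and (B4),
$$\psi_j\le\Big(2\kappa^{-2}+\frac{\eta jT^2}N\Big)\Lambda^{j+1}P_M+\eta\Lambda\,\psi_{j+1}\qquad(j<r).$$
At the last level, $\psi_r\le2T^2u_r\le2T^2\Lambda^{r+1}P_M$. Since $\eta\Lambda^2\le1/4$ and $T^24^{-r}\le1$, iteration gives
$$\psi_0\le\Lambda P_M\Big[\sum_{j\ge0}4^{-j}\Big(2\kappa^{-2}+\frac{\eta jT^2}N\Big)+2\Big]\le\Lambda P_M\Big(3\kappa^{-2}+2+\frac{\eta T^2}N\Big). \tag{B6}$$

### 5. End of the proof

Let $F$ consist of $L$ independent uniform clauses. Put $Y=Y_0(F)$, and let $Y^{(i)}$ be the value of $Y_0$ when slot $i$ is blanked. By (B1),
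$$\sum_i\mathbb E(Y^{(i)}-Y)^2\le\sum_{G\text{ with one blank}}\frac{\Psi_0(G)}{|\mathcal C|^{L-1}}\le\frac{\psi_0}{p_0(1-p_0)^{L-1}}\le\Lambda N\psi_0 .$$
We have $Y=T$ with probability $P_L$, and $\Pr[Y>0]\le P_M$. Lemma 10 and (B6) give
$$T^2g\,P_L\le3\Lambda N\psi_0\le\Big(C'N+\frac{T^2}8\Big)P_M,\qquad C'=3\Lambda^2(3\kappa^{-2}+2).$$
Choose $T=\lceil\sqrt{4C'N/g}\,\rceil$. By (1), $T\le C\sqrt{N/g}$, and $T\le N$ for large $N$. As $g\ge\ln2>1/2$,
$$\frac{P_L}{P_M}\le\frac14+\frac1{8g}\le\frac12 .$$
None of the constants depends on $E$. ∎

## Appendix C: XORSAT at logarithmic ratios

We prove Proposition 11. Let $Z(F)$ count the assignments that violate at most $E$ clauses. On $E$-satisfiable formulas $Z\ge z_0$, where $z_0=1$ for odd $K$ and $z_0=2$ for even $K$. We have
$$\mathcal P_{plant}[F]=\mathcal P_{sat}[F]\,\frac{Z(F)}{\mathbb E_{sat}Z}.$$
So $\mathcal P_{plant}[F]\le\mathcal P_{sat}[F]$ when $Z(F)=z_0$, and the total variation distance is at most $\mathcal P_{plant}[Z>z_0]$.

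Under $\mathcal P_{plant}$, the indicator vector $e\in\{0,1\}^M$ of the clauses violated by $X$ is uniform on the ball $|e|\le E$. It is independent of the tuples of variables. Flip a nonempty set $S$ of variables in $X$, excluding the full set when $K$ is even. Then $e$ becomes $e\oplus y$, where $y$ marks the clauses that meet $S$ in an odd number of variables.

Let $\pi$ be the product Bernoulli$(E/M)$ law on $\{0,1\}^M$, and let $\pi_E$ be its value at a vector of weight $E$. Then $\pi\ge\pi_E$ on the ball. Also $\binom ME\pi_E\ge1/(M+1)$, because $E$ is a mode of the weight. For fixed $y$ it follows that
$$\Pr\big[|e\oplus y|\le E\big]\le(M+1)\sum_{e'\in\{0,1\}^M}\sqrt{\pi(e')\pi(e'\oplus y)}\le(M+1)\,\theta^{|y|}.$$

Let $w=\max(1,\min(|S|,N-|S|))$ and $N\ge4K$. The coordinates of $y$ are independent, and each equals one with probability at least $4^{-K}w/N$:

- if $|S|\le N/2$, require the first variable of the clause to be in $S$ and the others outside;
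- if $|S|>N/2$ and $K$ is even, do the same for the complement of $S$;
- if $|S|>N/2$ and $K$ is odd, require all $K$ variables to be in $S$.

Thus $\mathbb E\,\theta^{|y|}\le e^{-aw}$, where $a=(1-\theta)4^{-K}\alpha\ge3\ln N$. At most $3N^w$ sets have a given value of $w$. Therefore
$$\mathcal P_{plant}[Z>z_0]\le3(M+1)\sum_{w\ge1}(Ne^{-a})^w\le C\,aN^2e^{-a}\le C\,ae^{-a/3}\longrightarrow0 .\qquad ∎$$
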